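# A limit to delayed path coupling for the Glauber dynamics on proper colourings

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyer, Greenhill and Molloy proved optimal mixing of the (Metropolis) Glauber dynamics with $k\ge(2-\eta)D$ colours on graphs of maximum degree $D$. They did so by showing that the Hamming distance contracts over $n/8$ steps. Optimal mixing is now known for every $\eta<1$ when $D$ is large. We show that the contraction does not extend this far. For large $D$ and $D+2\le k\le1.05D$, we construct a graph on which changing the initial colour of one vertex leads to $n^{\Omega(1)}$ expected disagreements at a later time, under every coupling, Markovian or not. On this graph, contraction from all starting pairs needs $\Omega(n\log n)$ steps. The same holds on a tree, with $D^{\Omega(1)}$ disagreements and $\Omega(n\log D)$ steps.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most $D$, and let $C$ be a set of $k$ colours. One step of the *Glauber dynamics* proposes a uniformly random pair from $V\times C$. The vertex takes the proposed colour unless a neighbour already has it. This is the Metropolis version of the chain, and our results concern this version only. Write $H(X,Y)$ for the number of vertices at which two colourings differ.

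Jerrum [13] proved that the chain mixes in $O(n\log n)$ steps when $k>2D$. Building on [9, 16], Dyer, Greenhill and Molloy [10] extended this to $k\ge(2-\eta)D$ with $\eta=10^{-12}$. For $(2-\eta)D\le k<2D$, they showed that any $X_0,Y_0\in C^V$ with $H(X_0,Y_0)=1$ can be coupled so that

$$\mathbf E[H(X_t,Y_t)]\le\gamma, \tag{1}$$

where $t=n/8$ and $\gamma=1-10^{-12}$. The mixing bound then follows by delayed path coupling [4].

Much more is now known about mixing. Jain, Mizgerd and Vigoda [12], developing a non-Markovian coupling of Hayes and Vigoda [11], proved $O(n\log n)$ mixing for $k\ge(1+\delta)D$, large $D$ and girth at least 7. Boban et al. [1] obtained this bound on all graphs of large maximum degree. They treat the heat-bath chain, but their entropy inequality also applies to ours, since each of our steps is a heat-bath update with probability at least $1-D/k$. Mizgerd [15] proved polynomial mixing for all $k\ge D+2$.

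The argument of [12] also contracts the Hamming distance over $O(n)$ steps. However, as in [8], it first runs the chain for a burn-in period of order $n\log D$. One might hope that a better coupling would make this unnecessary. Then (1) would hold for every $\eta<1$, with $t/n$ depending only on $\eta$. We show that this is false, even for trees.

**Theorem 1** *Let $c=10^{-5}$, let $D$ be sufficiently large and let $D+2\le k\le1.05D$. There are a graph $G$ with $n$ vertices and maximum degree at most $D$, proper $k$-colourings $X_0,Y_0$ with $H(X_0,Y_0)=1$, and an integer $t\le n\log D$, such that every coupling of the Glauber dynamics from $X_0$ and $Y_0$ satisfies*

$$\mathbf E[H(X_t,Y_t)]\ge D^{c}.$$

*The graph may be chosen to be either (a) bipartite with $D\le n\le D^2$, or (b) a tree.*

This also rules out contraction over shorter periods, in any metric which is not too far from $H$.

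**Theorem 2** *Let $G$ be either graph of Theorem 1. Let $\rho\ge H$ be a metric on its proper $k$-colourings, with $\rho(X,Y)\le K$ whenever $H(X,Y)=1$. Suppose that, for some $t\ge1$, every pair of proper colourings has a coupling with $\mathbf E[\rho(X_t,Y_t)]\le\rho(X_0,Y_0)$. Then*

$$\frac{2t}{n}+\log K\ge c\log D .$$

*In particular, if $t\ge1$ and (1) holds with $\gamma\le1$ for all pairs in $C^V$ at Hamming distance 1, then $t\ge\frac c2\,n\log D$.*

So an inequality of the form (1), with $t/n$ bounded independently of $D$, requires $\eta<0.95$. We have not tried to optimise $1.05$ or $c$.

Both graphs have maximum degree below $k/1.05$, so they mix in $O(n\log n)$ steps by [1, 12]. On graph (a), contraction therefore takes as long as mixing, up to a constant factor. Delayed path coupling with the Hamming distance can give no bound better than order $n\log^2n$ there.

The earlier obstructions known to us all restrict the coupling. Chen et al. [3] showed that one-step Hamming contraction for flip dynamics stops at $11D/6$ colours. Ding et al. [5] found a barrier at $2.5D$ for a class of bounding chains. Kumar and Ramesh [14] showed that Markovian couplings fail for a chain on matchings. Theorem 1 needs no such restriction, because it is proved by comparing the one-vertex marginals of the two chains.

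The construction uses the two features which give the easy cases in [10], namely low degree and repeated colours. Take a tree with branching about $0.952k$, and measure time in units of $n$ steps. A red vertex stays red for mean time $e^{0.952}\approx2.6$, during which about $2.5$ of its children are offered red. In equilibrium most of these offers are also blocked by red grandchildren, so the vertex affects only $0.952$ children on average.

We attach red leaves to the vertices, in numbers growing geometrically with the depth. Red then becomes usable one level at a time. Leaves are recoloured quickly, so this front is fairly sharp. A disagreement which travels with the front meets few red grandchildren, and it multiplies.

Several ingredients are familiar. The estimate $ke^{-d/k}$ for the number of colours available at a vertex of degree $d$ goes back to Dyer and Frieze [7]. The slow disappearance of a heavily repeated colour is the usual reason for a long burn-in. We treat one colour class like a hard-core configuration, as does Yang [17], and use the standard monotonicity of that model on bipartite graphs. A test function similar to ours appears in the relaxation time lower bound of [15].

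Section 2 gives notation, and an easy bound for the particular choice $t=n/8$. Section 3 describes the graphs and reduces the problem to counting red disagreements. These are counted in Section 4, and the theorems are deduced in Section 5.

## 2 Notation, and delayed path coupling

Logarithms are natural, and asymptotic notation refers to $k\to\infty$. A colour is *acceptable* at $v$ if no neighbour of $v$ has it. The dynamics is defined on all of $C^V$, and it takes proper colourings to proper colourings.

Suppose that (1) holds for all pairs at distance 1. By path coupling [2], every pair then has a coupling with $\mathbf E[H(X_t,Y_t)]\le\gamma H(X_0,Y_0)$. If $\gamma<1$, the chain is within $\varepsilon$ of uniform in total variation after $t\lceil\log(n/\varepsilon)/(1-\gamma)\rceil$ steps. This is delayed path coupling [4].

We use two elementary facts. First, if $|f(X)-f(Y)|\le H(X,Y)$ for all $X,Y$, then every coupling satisfies

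$$\mathbf E[H(X_t,Y_t)]\ge\mathbf E[f(X_t)]-\mathbf E[f(Y_t)]. \tag{2}$$

The right side does not depend on the coupling, so we may evaluate it using any coupling we like.

Second, suppose that both chains receive the same proposals. A new disagreement can arise at $v$ only if the proposed colour is $X(w)$ or $Y(w)$ for a neighbour $w$ at which the chains differ. When all degrees are at most $k$, this has probability at most $2H(X,Y)/n$ in each step. Hence this coupling satisfies

$$\mathbf E[H(X_t,Y_t)]\le e^{2t/n}H(X_0,Y_0). \tag{3}$$

Call one colour *red* and the other $k-1$ colours *plain*. Our graphs are connected and bipartite, with a root $v_0$. Call a vertex *even* or *odd* according to its distance from $v_0$. We always apply (2) with

$$f(X)=\#\{\text{even red vertices}\}-\#\{\text{odd red vertices}\}.$$

Over the short period used in [10], a star already shows that $\eta<0.15$. This observation is not needed later.

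**Lemma 1** *For large $D$ and $D+2\le k\le1.85D$, inequality (1) with $t=\lfloor n/8\rfloor$ and $\gamma=1$ fails on a star of degree at most $D$.*

**Proof.** Let $x=1/1.85$. Take $\lfloor xk\rfloor$ leaves with distinct plain colours. Colour the centre $v_0$ red in $X_0$, and with an unused plain colour in $Y_0$.

With probability $1-o(1)$, for all $r\le1/8$, there are $(xe^{-r}+o(1))k$ leaves which are not chosen in the first $rn$ steps. Their colours are unacceptable at $v_0$. So $v_0$ is still red in $X$ after $rn$ steps with probability at least

$$\exp\big(-r+x(1-e^{-r})\big)-o(1)\ge e^{-r/2}-o(1).$$

In $Y$ it is red with probability $O(1/k)$, as is any given leaf in either chain.

In one step, a plain leaf turns red with probability $1/(kn)$ if $v_0$ is plain, and cannot do so otherwise. A red leaf turns plain with probability $(k-2)/(kn)$. Hence the right side of (2) is at least

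$$e^{-1/16}+x\int_0^{1/8}e^{-r/2}e^{-(1/8-r)}\,dr-o(1)>1.0009-o(1).\qquad\square$$

## 3 Preliminary results

### 3.1 The graphs and the initial colourings

Let $s=\lfloor k/10^5\rfloor$ in case (a), and $s=1$ in case (b). Define

$$L=\left\lfloor\frac{0.952k}{s}\right\rfloor,\qquad h=\left\lfloor\frac{\log k}{250}\right\rfloor,\qquad \theta_i=20+\frac{5i}{2},\qquad M_i=\lceil e^{\theta_i}\rceil,\qquad T=\theta_h+6 .$$

Then $0.95199k\le Ls\le0.952k$. Both $e^T$ and $M=M_{h+1}$ are $O(k^{1/100})$.

Take the complete $L$-ary tree with levels $0,\dots,h+1$ and root $v_0$. Replace each node other than the root by a *block* of $s$ independent vertices, and regard $\{v_0\}$ as a block too. Join each block completely to its parent block. We call this graph the *core*. To obtain $G$, attach $M_i$ new leaves to each core vertex at level $i\ge1$. These leaves are the *guards* of that vertex.

Every degree is at most $Ls+s+M<k/1.05\le D$. In case (b), $G$ is a tree and $n=\exp(O(\log^2k))$. In case (a) we have $L\le10^5$, so $n=O(MsL^{h+1})=O(k^{1.06})$ and $D\le n\le D^2$.

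Let $Z_0$ be a uniformly random proper colouring of the core with plain colours. Let $Y_0$ agree with $Z_0$ on the core, with every guard red. Obtain $X_0$ from $Y_0$ by making $v_0$ red. Both colourings are proper, since $v_0$ has no guards.

### 3.2 A coupling in continuous time

Until Section 5, time is continuous and each vertex–colour pair is proposed at rate $1/k$. Give each vertex $v$ independent Poisson clocks of rate $1/k$, labelled $0,\dots,k-1$.

A ring of clock $0$ is a *red ring*, and proposes red. A ring of clock $j\ge1$ proposes the $j$th plain colour in the following list. First come the colours currently acceptable at $v$ in both $X$ and $Y$, then those acceptable in exactly one, and then the rest. Ties are broken by a fixed order.

Each proposal is made in both $X$ and $Y$. Plain proposals at core vertices are also made in a third chain $Z$, which starts from $Z_0$ and lives on the core alone. The list is always a permutation of the plain colours, so each colour is proposed at rate $1/k$ whatever the current state. Thus $X$ and $Y$ are copies of the continuous-time dynamics. Also $Z$ is stationary, since its transition rates are symmetric.

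A ring is *low* if its label satisfies $1\le j\le\lceil0.38k\rceil$, and *high* if $j\ge\lfloor0.387k\rfloor$. At each vertex, low rings occur at rate at least $0.38$. Rings which are not high occur at rate at most $0.387$.

Let $\mathcal G$ be the event that the following hold throughout $[0,T]$:

- (G1) every vertex has at most $k^{2/3}$ neighbours which are red in $X$ or in $Y$;
- (G2) at every core vertex, at least $0.385k$ plain colours are acceptable in both $X$ and $Y$;
- (G3) at every core vertex of level at most $h$, at most $0.3865k$ plain colours are acceptable in $X$ or in $Y$.

On $\mathcal G$, low rings at core vertices are accepted in both chains. High rings at core vertices of level at most $h$ are rejected in both.

**Lemma 2** $\mathrm{Prob}[\mathcal G]\ge1-e^{-\Omega(\sqrt k)}$.

**Proof.** We first study $Z$ at a fixed time. Let $B$ be a block of level at most $h$, with child blocks $B_1,\dots,B_L$.

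Given the colours outside $B_j$, the vertices of $B_j$ have independent uniform colours from a common set of size at least $k/25$. Exposing them in turn, each repeats an earlier colour with probability at most $25s/k\le0.00025$. By the Chernoff bound, $|Z(B_j)|\ge0.9995s$ for all $j$, with probability $1-e^{-\Omega(k)}$. (This is trivial when $s=1$.)

Now condition on the colours of $B$, and let $U$ be the set of plain colours not used there. The colourings of the $L$ branches below $B$ are independent, and the law of each is invariant under permutations of $U$. So, given their sizes, the sets $Z(B_j)$ are independent uniformly random subsets of $U$. For sizes as above, the expected number of colours of $U$ missed by all of them is

$$|U|\prod_{j=1}^L\left(1-\frac{|Z(B_j)|}{|U|}\right)\in[0.3859k,\,0.3862k].$$

The indicators of the missed colours are negatively associated. Hence their sum deviates from its mean by $y$ or more with probability at most $2e^{-2y^2/|U|}$ (see [6]). The parent block of $B$ excludes at most $s$ further colours. So with probability $1-e^{-\Omega(k)}$, the number of plain colours acceptable in $Z$ at the vertices of $B$ lies in $[0.3857k,\,0.3863k]$. At level $h+1$ this number is always at least $k-1-s$.

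The chain $Z$ is stationary and jumps at rate at most $n$. These bounds therefore hold for all blocks throughout $[0,T]$, except with probability $n(1+nT)e^{-\Omega(k)}=e^{-\Omega(k)}$.

Next we compare $X$ and $Y$ with $Z$. Call a core vertex *spoilt* from the first time that the three chains do not all agree on it. Initially only $v_0$ is spoilt.

Consider an unspoilt core vertex with at most $m$ spoilt neighbours, where $m\ge\sqrt k$. It can become spoilt only if the proposal is red, or is a colour held in some chain by a spoilt neighbour or by one of its guards. This happens at rate at most $(1+3m+2M)/k\le4m/k$.

Suppose that at time $j/10$ every core vertex has at most $b_j=2^j\sqrt k$ spoilt neighbours. Run the process for a further time $1/10$, stopping if some core vertex acquires more than $2b_j$. The number of newly spoilt neighbours of a given vertex is dominated by a Poisson variable of mean $0.8b_j$. It exceeds $b_j$ with probability $e^{-\Omega(\sqrt k)}$.

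By induction and a union bound, with probability $1-e^{-\Omega(\sqrt k)}$, every core vertex has at most $2^{10T+1}\sqrt k=O(k^{0.57})$ spoilt neighbours at time $T$. A red vertex is either spoilt or a guard, so (G1) follows. The sets of acceptable plain colours in the three chains differ by $O(k^{0.57})$ colours, which gives (G2) and (G3). $\square$

Let $R$ be the number of vertices which are red in exactly one of $X_T$ and $Y_T$. The next lemma shows that their contributions to $f$ do not cancel.

**Lemma 3** $\mathbf E[f(X_T)-f(Y_T)]\ge\mathbf E[R]-o(1)$.

**Proof.** Call $(X,Y)$ *aligned* if every even vertex which is red in $Y$ is red in $X$, and every odd vertex which is red in $X$ is red in $Y$. The initial pair is aligned. If the final pair is aligned then $f(X_T)-f(Y_T)=R$.

A red proposal preserves alignment. Indeed, if red is acceptable in $Y$ at an even vertex then it is acceptable there in $X$, and symmetrically at odd vertices.

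A plain proposal at $v$ can destroy alignment only if $v$ is red in both chains and the proposal is accepted in just one. The proposed colour must then be $X(w)$ or $Y(w)$ for a neighbour $w$ at which the chains differ. Write $H_t=H(X_t,Y_t)$. While (G1) holds, such proposals occur at total rate at most $2k^{-1/3}H_t$.

As in (3), $H_t$ increases by one at rate at most $2H_t$. So it is dominated by a Yule process of rate 2, and

$$\mathbf E[H_t]\le e^{2t},\qquad \mathbf E[H_t^2]\le2e^{4t}.$$

The probability that alignment is lost by time $T$ is therefore at most

$$k^{-1/3}e^{2T}+\mathrm{Prob}[\mathcal G^c]=O(k^{-0.3}).$$

In all cases $f(X_T)-f(Y_T)\ge R-2H_T$. By the Cauchy–Schwarz inequality, the expected loss due to non-alignment is $O(e^{2T}k^{-0.15})=o(1)$. $\square$

## 4 Calculations

We bound $\mathbf E[R]$ from below by counting paths along which a red disagreement is passed from $v_0$ to level $h$. These paths are defined in terms of the clocks alone, which gives us the independence we need.

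### 4.1 Trails

A core vertex $w\ne v_0$ is *suspect at time $t$* if it has a red ring at some time $t'<t$ such that

- every guard of $w$ has had a ring before $t'$, and
- $w$ has no low ring in $(t',t)$.

On $\mathcal G$, if $w$ is red in either chain just before time $t\le T$, then $w$ is suspect at time $t$. To see this, take $t'$ to be the last time at which $w$ turned red in that chain.

A *trail* consists of a path $v_0,v_1,\dots,v_h$ in the core, with $v_i$ at level $i$, together with times

$$0=t_0<t_1<\dots<t_h<t_{h+1}=T$$

such that $r_i=t_i-\theta_i$ lies in $[-1,\,11/2]$ for $1\le i\le h$. The trail is *open* if:

- (i) for $1\le i\le h$, the vertex $v_i$ has a red ring at time $t_i$, and no other red ring in $[0,T]$;
- (ii) for $0\le i\le h$, every ring at $v_i$ during $(t_i,t_{i+1})$ is high;
- (iii) for $1\le i\le h$, before time $t_i$ each guard of $v_i$ has no red ring, and has a ring with label in $\{1,\dots,k-3\}$;
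- (iv) for $1\le i\le h$, no core neighbour of $v_i$ outside the path is suspect at time $t_i$.

Let $N$ be the number of open trails.

**Lemma 4** $\mathbf E[R]\ge\mathbf E[N]-o(1)$.

**Proof.** First we show that distinct open trails end at distinct vertices. Suppose that two open trails share the vertex $v_i$, where $i\ge1$. By (i) they share the time $t_i$. If $i\ge2$, then (i)–(iii) show that the preceding vertex of each trail is suspect at time $t_i$. By (iv) these preceding vertices coincide. Working backwards, $v_h$ determines the trail. In particular $N\le n$.

Now suppose that $\mathcal G$ holds, and take an open trail. We claim that $v_i$ is red in exactly one chain throughout $[t_i,t_{i+1}]$. For $i=0$ this follows from (ii).

Let $i\ge1$ and consider the moment just before $t_i$. At a guard, at least $k-3$ plain colours are always acceptable in both chains. So by (iii), no guard of $v_i$ is red. By (i), neither $v_i$ nor any later vertex of the path is red. By (iv), no core neighbour of $v_i$ outside the path is red.

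The only red neighbour of $v_i$ is therefore $v_{i-1}$, which by induction is red in exactly one chain. The red proposal at time $t_i$ is accepted in the other chain only. By (ii), the colours of $v_i$ then stay fixed until $t_{i+1}$. This proves the claim.

Hence $R\ge N$ on $\mathcal G$. Finally, $n\,\mathrm{Prob}[\mathcal G^c]=o(1)$ by Lemma 2. $\square$

### 4.2 The expected number of open trails

Define

$$u(r)=\exp(-e^{-r}),\qquad \varphi(r)=\int_{-\infty}^r u(y)\,e^{-0.38(r-y)}\,dy,$$

and note that $\varphi<3$. Put

$$\psi(r)=e^{-r}+0.952\,\varphi(r-5/2),\qquad g(r)=0.951\,e^{-\psi(r)}.$$

Let $I_h$ be the integral of $\prod_{i=1}^h g(r_i)$ over all $(r_1,\dots,r_h)\in[-1,11/2]^h$ such that $r_{i+1}>r_i-5/2$ for $1\le i<h$. This constraint says exactly that $t_{i+1}>t_i$.

**Lemma 5** *For large $k$ we have $\mathbf E[N]\ge e^{-0.387T}I_h$.*

**Proof.** There are $(Ls)^h$ paths, and red rings at the times $t_1,\dots,t_h$ have intensity $k^{-h}\,dt_1\cdots dt_h$. By the Mecke formula for Poisson processes, we may compute $\mathbf E[N]$ by inserting these rings and giving all other rings their original distribution. Fix the path and the times.

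The rest of (i), together with (ii), forbids certain rings at the vertices of the path. This has probability at least $e^{-hT/k}e^{-0.387T}$.

For each $i$, condition (iii) has probability at least

$$\left(e^{-T/k}\big(1-e^{-(1-3/k)t_i}\big)\right)^{M_i}\ge(1-10^{-6})\,u(r_i).$$

Here we used $\theta_i\ge20$, $r_i\ge-1$ and $MT/k=o(1)$.

For (iv), let $w$ be a core vertex at level $j$, outside the path. All its guards have had a ring by time $t'$ with probability $(1-e^{-t'})^{M_j}\le u(t'-\theta_j)$. Therefore

$$\mathrm{Prob}[w\text{ is suspect at time }t]\le\frac1k\int_0^t u(t'-\theta_j)\,e^{-0.38(t-t')}\,dt'\le\frac{\varphi(t-\theta_j)}k .$$

Let $p_w$ be the probability that $w$ violates (iv) for some $i$. Since $w$ has at most two neighbours on the path, $p_w\le6/k$. The vertex $v_i$ has $Ls$ core neighbours at level $i+1$ and at most $s$ at level $i-1$. Also $t_i-\theta_{i+1}=r_i-5/2$. Hence

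$$\sum_w p_w\le\sum_{i=1}^h\big(0.952\,\varphi(r_i-5/2)+3\times10^{-5}\big).$$

The event that $w$ violates (iv) depends only on the clocks of $w$ and its guards. So these events are independent, and for large $k$ condition (iv) has probability

$$\prod_w(1-p_w)\ge\prod_{i=1}^h\exp\big(-0.952\,\varphi(r_i-5/2)-4\times10^{-5}\big).$$

The three estimates concern disjoint sets of clocks, so we may multiply them. The lemma follows, since for large $k$

$$\frac{Ls}{k}\,e^{-T/k}\,(1-10^{-6})\,e^{-4\times10^{-5}}>0.951.\qquad\square$$

### 4.3 The growth of the integral

Each level adds $5/2$ to $T$, and so costs a factor $e^{0.9675}<2.632$ in Lemma 5. We show that $I_h$ grows faster than this.

**Lemma 6** $I_h\ge2.64^h$.

**Proof.** Let $\hat g$ be any function on $[-1,11/2]$ with $0\le\hat g\le g$, and put

$$m=\int\hat g(r)\,dr,\qquad A=\iint_{r'\ge r+5/2}\hat g(r)\,\hat g(r')\,dr\,dr'.$$

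Define $J_\ell$ in the same way as $I_\ell$, with $\hat g$ in place of $g$. Then $J_0=1$ and $J_1=m$.

We use a standard argument for counting words which avoid a pattern. Append an arbitrary last coordinate to an admissible sequence, and subtract the cases in which the last constraint fails. This gives

$$J_\ell\ge mJ_{\ell-1}-AJ_{\ell-2}\qquad(\ell\ge2).$$

By induction, $J_\ell\ge2.64\,J_{\ell-1}$ for all $\ell\ge1$, provided that

$$m-A/2.64\ge2.64. \tag{4}$$

To construct $\hat g$, let $x_j=-1+j/2$ for $0\le j\le13$, and call $[x_{j-1},x_j]$ the $j$th cell.

A change of variable gives $\varphi(r)=E_{1.38}(e^{-r})$, where $E_p(y)=\int_1^\infty e^{-yz}z^{-p}\,dz$ is the exponential integral. It can be evaluated from the series

$$E_{1.38}(y)=\Gamma(-0.38)\,y^{0.38}-\sum_{i\ge0}\frac{(-y)^i}{i!\,(i-0.38)},\qquad \Gamma(-0.38)=-3.8027\ldots$$

In the table, $\varphi$ is shown to four decimal places and $\psi_j$ is $\psi(x_j)$ rounded up. The last column is defined below.

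| $j$ | $x_j$ | $\varphi(x_j-5/2)$ | $\psi_j$ | $m_j$ |
|---|---|---|---|---|
| 0 | −1.0 | 0.0000 | 2.719 | |
| 1 | −0.5 | 0.0000 | 1.649 | 0.053 |
| 2 | 0.0 | 0.0000 | 1.001 | 0.126 |
| 3 | 0.5 | 0.0001 | 0.607 | 0.212 |
| 4 | 1.0 | 0.0020 | 0.370 | 0.291 |
| 5 | 1.5 | 0.0172 | 0.240 | 0.350 |
| 6 | 2.0 | 0.0713 | 0.204 | 0.380 |
| 7 | 2.5 | 0.1868 | 0.260 | 0.377 |
| 8 | 3.0 | 0.3644 | 0.397 | 0.338 |
| 9 | 3.5 | 0.5856 | 0.588 | 0.287 |
| 10 | 4.0 | 0.8262 | 0.805 | 0.234 |
| 11 | 4.5 | 1.0660 | 1.026 | 0.188 |
| 12 | 5.0 | 1.2913 | 1.237 | 0.151 |
| 13 | 5.5 | 1.4949 | 1.428 | 0.124 |

Let $\lambda$ be the piecewise linear function with $\lambda(x_j)=\psi_j$. We have

$$\varphi''(r)=\int_{-\infty}^r u''(y)\,e^{-0.38(r-y)}\,dy .$$

The function $u''$ is positive on $(-\infty,0)$ and negative on $(0,\infty)$, where its integral is $-1/e$. So $\psi$ is convex for $r\le5/2$, and $\psi''\ge-0.952/e$ everywhere.

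The cells have length $1/2$, and $0.952/(32e)<0.011$. It follows that $\psi\le\lambda+\delta_j$ on the $j$th cell, where $\delta_j=0$ for $j\le7$ and $\delta_j=0.011$ for $j\ge8$. By Jensen's inequality, the integral of $0.951e^{-\lambda-\delta_j}$ over this cell is at least

$$0.4755\,\exp\left(-\frac{\psi_{j-1}+\psi_j}{2}-\delta_j\right).$$

The entry $m_j$ is this number rounded down. On the $j$th cell, let $\hat g$ be the multiple of $e^{-\lambda}$ which has integral $m_j$. Then $\hat g\le g$ and $m=\sum_jm_j=3.111$.

It remains to bound $A$. If $r'$ lies in cell $j$ and $r\le r'-5/2$, then $r$ lies in cell $j-5$ or an earlier cell. The table shows that, for $6\le j\le13$, the slope of $\lambda$ on cell $j$ is at least its slope on cell $j-5$.

Draw $r'$ and $r$ independently from these two cells, with densities proportional to $\hat g$. By the comparison of slopes, $r'-5/2$ is stochastically smaller than $r$. So $r'-5/2\ge r$ with probability at most $1/2$. Consequently

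$$A\le\sum_{j=6}^{13}m_j\left(\frac{m_{j-5}}2+\sum_{i=1}^{j-6}m_i\right)<1.219 .$$

Since $3.111-1.219/2.64>2.649$, inequality (4) holds. $\square$

## 5 Synthesis

**Proof of Theorem 1.** Recall that $T=26+5h/2$. Lemmas 3–6 give

$$\mathbf E[f(X_T)-f(Y_T)]\ge e^{-0.387T}\,2.64^h-o(1)\ge e^{-11}\,(1.003)^h-o(1).$$

Since $(\log1.003)/250>1.1\times10^{-5}$, this exceeds $2k^c$ for large $k$.

Let $P$ be the transition matrix of the discrete chain. At time $T$, the continuous-time chain has made a Poisson number $\nu$ of discrete steps, with mean $nT$. Hence

$$\mathbf E\big[(P^\nu f)(X_0)-(P^\nu f)(Y_0)\big]\ge2k^c,$$

where the expectation is over $\nu$ and $Z_0$. The quantity inside the expectation is at most $n$, and $\mathrm{Prob}[\nu>n\log D]=e^{-\Omega(n)}$. So there are a value of $Z_0$ and an integer $t\le n\log D$ for which

$$(P^tf)(X_0)-(P^tf)(Y_0)\ge k^c\ge D^c .$$

The theorem now follows from (2). $\square$

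**Proof of Theorem 2.** Take $X_0,Y_0$ from Theorem 1. Write the number of steps given there as $qt+r$, with $0\le r<t$. Apply the assumed coupling $q$ times in succession. Then

$$\mathbf E[H(X_{qt},Y_{qt})]\le\mathbf E[\rho(X_{qt},Y_{qt})]\le\rho(X_0,Y_0)\le K.$$

Give both chains the same proposals for the remaining $r$ steps. By (3) and Theorem 1 we obtain $Ke^{2t/n}\ge D^c$, as required. The last assertion follows by path coupling, taking $\rho=H$ and $K=1$. $\square$

Adding isolated vertices does not change the continuous-time estimate. So for each large fixed $D$, the lower bounds in both theorems also hold on graphs with arbitrarily many vertices. They do not exclude contraction in $C(D)\,n$ steps, but they force $C(D)=\Omega(\log D)$.

Two questions remain open. The supremum of those $\eta$ for which (1) holds on all graphs of large maximum degree, with $t/n$ bounded and $\gamma<1$ fixed, lies between $10^{-12}$ and $0.95$. We have not determined it. Also, our calculation relies on guards being recoloured faster than core vertices. In the heat-bath dynamics all vertices are resampled at the same rate, and we do not know whether that chain has a similar obstruction.
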